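# A Short Proof of the Benefit of Cutout and CutMix for Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun (2024) separated three ways of training a two-layer convolutional network on feature-noise patch data. Vanilla training learns only common features, Cutout also learns rare features, and CutMix learns all features. We give a short, self-contained proof of all three of their theorems, with the same time horizon and the same superpolynomially small error terms. The training patches enter the analysis through the diagonal dominance of their Gram matrix. Vanilla training and Cutout then follow from one argument about one nondecreasing number per patch. For CutMix, we compare the network with its own class average, so no global minimizer has to be constructed or approached.

## 1 Introduction

Cutout (DeVries and Taylor, 2017) erases part of a training image. CutMix (Yun et al., 2019) fills the erased part from a second image and mixes the two labels. Oh and Yun (2024) explained the benefit of both methods in a model whose features occur at three levels of rarity. They determined the test accuracy of vanilla training (ERM), Cutout and CutMix, and found that each improves on the one before.

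Their proof treats ERM and Cutout separately and follows the training dynamics through several phases. For CutMix, it establishes strict convexity after a reparameterization, shows that a global minimizer exists, characterizes it, and shows that gradient descent comes close to it. This paper shows that much less is needed.

### 1.1 Our Contributions

We prove Theorems 3.1–3.3 of Oh and Yun (2024) in full. We use only textbook tail bounds, Jensen's inequality and the descent lemma.

- **One geometric estimate.** We keep each patch whole, including its feature noise, and show that the patches have a diagonally dominant Gram matrix. This controls the interference between patches for ERM and Cutout, and it inverts the reparameterization for CutMix.
- **One proof for ERM and Cutout.** A single induction bounds the coefficient of every patch. The failure to learn a feature follows at once for the whole time horizon, because each gradient contribution received by a feature is also received by a strong noise patch. No convergence rate for the loss is needed. The argument also allows every cut size $C\le P-2$.
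- **CutMix without a minimizer.** We pair the gradient at a near-stationary iterate with three explicit directions. They show that the patch outputs are even within each class, that the two classes are balanced, and that each patch contributes at least $2/P-o(1)$ toward its label.

### 1.2 Related Works

**Feature Learning Theory.** Feature-noise models go back to Allen-Zhu and Li (2023). We take two devices from Cao et al. (2022), which also appear in Kou et al. (2023): expanding the weights in the training patches, and capping the coefficients at a logarithmic level using the tail of the logistic loss. Frei et al. (2023) exploit near-orthogonality for leaky ReLU networks. The inversion bound for diagonally dominant matrices is classical (Varah, 1975), and we include its one-line proof. Recently, Xiang and Chakraborty (2026) studied filter alignment on patch data, without addressing test error.

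**Theoretical Analysis of Data Augmentation.** Shen et al. (2022) analyze augmentation by comparing the learning speeds of features and noise. Zou et al. (2023) and Chidambaram et al. (2023) study Mixup in related models. Averaging over symmetries and applying Jensen's inequality is a standard device; see Chen et al. (2020) for its use with augmentation.

The closest work is Oh and Yun (2024), and we know of no other proof of their theorems. The model and the statements are theirs. So are several ideas that we retain: the ordering of learning speeds, the role of feature noise in random guessing, the convexity of the CutMix loss in the patch outputs, the use of the descent lemma, and the discovery that CutMix makes the outputs even. Our contribution is the shorter argument.

## 2 Problem Setting

This section recalls the setting of Oh and Yun (2024).

### 2.1 Data Distribution

**Definition 2.1.** Fix orthonormal features $\{v_{s,k}\}_{s\in\{\pm1\},k\in[K]}\subset\mathbb R^d$ and frequencies $\rho_1\ge\dots\ge\rho_K$ with sum one. Let $\Lambda=I-\sum_{s,k}v_{s,k}v_{s,k}^\top$, $0<\alpha<1$ and $0<\sigma_{\rm b}<\sigma_{\rm d}$. A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and patches $X=(x^{(1)},\dots,x^{(P)})$. The following patches are drawn independently given $y$ and placed in uniformly random positions:

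- one **feature patch**, equal to $v_{y,k}$ with probability $\rho_k$;
- one **dominant noise patch** $\alpha u+\xi$, where $u$ is uniform on $\{v_{1,1},v_{-1,1}\}$ and, independently, $\xi\sim N(0,\sigma_{\rm d}^2\Lambda)$;
- $P-2$ **background noise patches** $\xi\sim N(0,\sigma_{\rm b}^2\Lambda)$.

The set $[K]$ is partitioned into nonempty sets $\mathcal K_C\ni1$, $\mathcal K_R$ and $\mathcal K_E$, which index the common, rare and extremely rare features.

### 2.2 Neural Network Architecture

**Definition 2.2.** For $W=(w_1,w_{-1})$, the output on a patch and the output of the network are
$$z(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle),\qquad f_W(X)=\sum_{p\in[P]}z(x^{(p)}).$$
Here, for $0<\beta\le1$ and $r>0$,
$$\phi(b)=\begin{cases}b-\frac{(1-\beta)r}{2}&b\ge r,\\ \frac{1-\beta}{2r}b^2+\beta b&0\le b\le r,\\ \beta b&b\le0.\end{cases}$$

Note that $\beta\le\phi'\le1$, that $\phi'$ is $1/r$-Lipschitz, and that $b-r\le\phi(b)\le b$ for $b\ge0$.

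### 2.3 Training Methods

Draw $(X_i,y_i)_{i\in[n]}$ independently from $\mathcal D$, and draw $w_1^{(0)},w_{-1}^{(0)}$ independently from $N(0,\sigma_0^2I)$. Let $\ell(b)=\log(1+e^{-b})$. Each method runs $W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)})$ on its own loss.

**Vanilla Training.** The loss is $\mathcal L_{\rm ERM}(W)=\frac1n\sum_i\ell(y_if_W(X_i))$.

**Cutout Training.** Let $\mathcal C$ be a uniform subset of $[P]$ of size $C$. Let $X_{i,\mathcal C}$ be $X_i$ with the patches in $\mathcal C$ set to zero. The loss is
$$\mathcal L_{\rm Cutout}(W)=\frac1n\sum_i\mathbb E_{\mathcal C}\,\ell(y_if_W(X_{i,\mathcal C})).$$
We allow $1\le C\le P-2$, which includes the original range $1\le C<P/2$.

**CutMix Training.** Draw a size uniformly from $\{0,\dots,P\}$, and then a uniform set $\mathcal S\subset[P]$ of that size. Let $X_{i,j,\mathcal S}$ agree with $X_i$ on $\mathcal S$ and with $X_j$ elsewhere. The loss is
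$$\mathcal L_{\rm CutMix}(W)=\frac1{n^2}\sum_{i,j}\mathbb E_{\mathcal S}\Big[\tfrac{|\mathcal S|}{P}\ell(y_if_W(X_{i,j,\mathcal S}))+\big(1-\tfrac{|\mathcal S|}{P}\big)\ell(y_jf_W(X_{i,j,\mathcal S}))\Big].$$

### 2.4 Assumptions on the Choice of Problem Parameters

All parameters are functions of $d$, which is sufficiently large. Asymptotic bounds are uniform over features, patches and times. We write $a\ll b$ if $a/b=o((\log d)^{-c})$ for every constant $c$. An event holds *with overwhelming probability* if it fails with probability $d^{-\omega(1)}$. Oh and Yun write these as $a=o(b/\mathrm{polylog}(d))$ and $o(1/\mathrm{poly}(d))$. Put
$$D=\sigma_{\rm d}^2d,\qquad B=\sigma_{\rm b}^2d,\qquad \theta=\frac{n\sigma_{\rm d}}{\sigma_{\rm b}\sqrt d}.$$

**Assumption 2.3.**

- **A1.** $P=\Theta(1)$ and $P\ge8$.
- **A2.** $\theta\ll\alpha\beta$.
- **A3.** $\rho_kn=\omega(\sqrt n\log d)$ for all $k$.
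- **A4.** $\rho_k=\Theta(1)$ on $\mathcal K_C$, and $D=o(\beta n)$.
- **A5.** $\rho_k=\Theta(\rho_R)$ on $\mathcal K_R$, where $\rho_Rn\ll\alpha^2D$ and $B=o(\beta\rho_Rn)$.
- **A6.** $\rho_k=\Theta(\rho_E)$ on $\mathcal K_E$, where $\rho_En\ll\alpha^2B$.
- **A7.** $\alpha\ll\beta D/n$.
- **A8.** $\sigma_0\sqrt D\ll\alpha$, $r\ll\alpha$ and $\eta\ll r/D$.

These conditions give
$$1\ll B<D\le\beta n\le n\le\sqrt d,\qquad K\le\sqrt n,\qquad \alpha\le n\alpha/D\ll\beta.\tag{1}$$
The first chain uses A3, A6, A4 and A2. The bound on $K$ uses A3, and the last chain uses A7.

**Remark 2.4.** This is Assumption B.1 of Oh and Yun, as displayed in Yun's slides, with one relaxation: their A8 requires $\sigma_0D\ll\alpha$, which implies ours. The running text of their paper writes this condition as $\sigma_0\ll\alpha$, and their numerical example is chosen accordingly. We take the numbered assumption as the hypothesis of the theorems. The example satisfies it once $\sigma_0$ is lowered to $d^{-1/2}$.

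## 3 Main Results

As in the original statements, the horizon $T^*$ is such that $\eta T^*$ is a sufficiently large polynomial in $d$. Any choice with $d^7\le\eta T^*\le d^{O(1)}$ will do. Each theorem holds under Assumption 2.3, with overwhelming probability over the training set and the initialization.

The first theorem says that ERM guesses at random unless the feature is common.

**Theorem 3.1 (Vanilla Training).** There is $T_{\rm ERM}=O(n/(\beta\eta D))$ such that, for every $T\in[T_{\rm ERM},T^*]$:

1. $y_if_{W^{(T)}}(X_i)>0$ for all $i$.
2. $\mathbb P_{(X,y)\sim\mathcal D}[yf_{W^{(T)}}(X)>0]=1-\frac12\sum_{k\in\mathcal K_R\cup\mathcal K_E}\rho_k\pm d^{-\omega(1)}$.

Cutout recovers the rare features.

**Theorem 3.2 (Cutout Training).** There is $T_{\rm Cutout}=O(n/(\beta\eta B))$ such that, for every $T\in[T_{\rm Cutout},T^*]$:

1. $y_if_{W^{(T)}}(X_{i,\mathcal C})>0$ for all $i$ and all $\mathcal C$ of size $C$.
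2. $y_if_{W^{(T)}}(X_i)>0$ for all $i$.
3. $\mathbb P_{(X,y)\sim\mathcal D}[yf_{W^{(T)}}(X)>0]=1-\frac12\sum_{k\in\mathcal K_E}\rho_k\pm d^{-\omega(1)}$.

We prove these two theorems together in Appendix B. CutMix recovers every feature, as we prove in Appendix C.

**Theorem 3.3 (CutMix Training).** There is $T\in[0,T^*]$ such that:

1. $\|\nabla\mathcal L_{\rm CutMix}(W^{(T)})\|=\Theta((\eta T^*)^{-1/2})=1/\mathrm{poly}(d)$.
2. $y_if_{W^{(T)}}(X_i)>0$ for all $i$.
3. $\mathbb P_{(X,y)\sim\mathcal D}[yf_{W^{(T)}}(X)>0]=1-d^{-\omega(1)}$.

## 4 Overview of Analysis

Gradient descent moves each filter by a combination $\sum_xc_x\,x/\|x\|^2$ of the distinct training patches. Diagonal dominance says that the inner product of this combination with a patch $x$ is close to $c_x$. We can therefore pass between coefficients and inner products in either direction.

### 4.1 Vanilla Training and Cutout Training

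ERM is Cutout with $C=0$. The two methods differ only in the noise strength $\nu$ that masking cannot avoid, which is $D$ for ERM and $B$ for Cutout.

Every training input contains a noise patch of squared norm at least about $\nu$. Such a patch receives total gradient weight $O(\log d/(\beta\nu))$ during training. Hence a feature that occurs $N$ times receives total weight $O(N\log d/(\beta\nu))$, and it is never learned if $N$ is small.

Conversely, every sample has a mask that keeps the feature and leaves no noise much stronger than $\nu$. That noise has bounded output for $n/(\eta\nu)$ steps. This is enough time to learn the feature when $\beta N/\nu\to\infty$.

### 4.2 CutMix Training

Let $F$ be the network output on a random mixed input, and let $J$ count the patches of that input that come from positive samples. The soft label is $J/P$. Replacing each patch output by its class average turns $F$ into $\bar F=\mathbb E[F\mid J]$. With $\psi$ the sigmoid, the derivative of the loss in the direction away from this average is
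$$\mathbb E\big[(\psi(F)-J/P)(F-\bar F)\big]=\mathbb E\big[(\psi(F)-\psi(\bar F))(F-\bar F)\big].$$
Every term on the right is nonnegative. A small gradient thus forces $F\approx\bar F$ on every mixed input, and the outputs are even within each class. Only the two class averages remain, and two more directional derivatives control them.

## 5 Conclusion

The separation between ERM, Cutout and CutMix follows from diagonal dominance, one induction and one conditional expectation. Like the original proof, ours needs high-dimensional patches, a positive slope $\beta$ and one filter per class. We do not address the removal of these restrictions.

## Appendix A. Proof Preliminaries

Let $\mathcal X$ consist of the $2K$ features and the $n(P-1)$ training noise patches. A dominant patch is a single element of $\mathcal X$, feature noise included. Each $x\in\mathcal X$ has a label $y_x$, equal to $s$ for $v_{s,k}$ and to $y_i$ for a noise patch of $X_i$.

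**Lemma A.1.** With overwhelming probability, the following hold.

(a) Each $v_{s,k}$ is the feature patch of $(1+o(1))\rho_kn/2$ samples, and $v_{1,1}$ occurs at every position $p\in[P]$.

(b) Dominant patches have squared norm $(1+o(1))D$, and background patches have squared norm $(1+o(1))B$. In particular, $1\le\|x\|^2\le2D$ on $\mathcal X$.

(c) $\|w_s^{(0)}\|\le2\sigma_0\sqrt d$ and $|\langle w_s^{(0)},x\rangle|\ll\alpha$ for both $s$ and all $x\in\mathcal X$.

(d) $\displaystyle\kappa:=\max_{x\in\mathcal X}\sum_{x'\in\mathcal X\setminus\{x\}}\frac{|\langle x,x'\rangle|}{\|x'\|^2}\ll\beta$.

*Proof.* Each of the following standard events has overwhelming probability, so polynomially many of them hold together:

- a binomial count with $n$ trials is within $\sqrt n\log d$ of its mean;
- a chi-square variable with $d$ or $d-2K$ degrees of freedom is $(1+O(d^{-1/4}))d$;
- a centered Gaussian is within $\log d$ standard deviations of zero.

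The first gives (a) by A3. The second gives (b) and the norm bound in (c). The third gives $|\langle w_s^{(0)},x\rangle|\le\sigma_0\sqrt{2D}\log d\ll\alpha$.

For (d), split each inner product as $\langle x,\Lambda x'\rangle+\langle x,(I-\Lambda)x'\rangle$. The first term vanishes unless both patches are noise. In that case, let $\sigma'\ge\sigma_{\rm b}$ be the noise level of $x'$. Conditioning on $x$ gives
$$\frac{|\langle x,\Lambda x'\rangle|}{\|x'\|^2}\le\frac{\sigma'\sqrt{2D}\log d}{\sigma'^2d/2}\le\frac{3\theta\log d}{n}.$$
The second term has size at most $\alpha$. For fixed $x$, it can be nonzero only for the $n$ dominant patches $x'$ and for at most one feature $x'$. Thus $\kappa\le3P\theta\log d+2n\alpha/D+\alpha\ll\beta$, by A2 and (1). ∎

From now on, fix a training set and an initialization that satisfy Lemma A.1. By (a), $|\mathcal X|\le nP$ and each class has $(1+o(1))n/2$ samples.

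**Lemma A.2.** Let $q=\sum_{x\in\mathcal X}c_x\,x/\|x\|^2$.

(a) $|\langle q,x\rangle-c_x|\le\kappa\|c\|_\infty$ for all $x\in\mathcal X$. Consequently, $\|c\|_\infty\le2\max_{x\in\mathcal X}|\langle q,x\rangle|$.

(b) Suppose that $\|c\|_\infty=O(\beta^{-1}\log d)$ and $\|q_0\|\le4\sigma_0\sqrt d$. With overwhelming probability over a fresh sample, each of its Gaussian vectors $\xi$ satisfies $|\langle q_0+q,\xi\rangle|=o(\alpha)$.

*Proof.* The first bound in (a) follows from the definition of $\kappa$. For the second, apply the first at a largest $|c_x|$ and use $\kappa\le1/2$.

In (b), the inner product is a centered Gaussian. Since $\Lambda$ annihilates the features, the triangle inequality bounds its standard deviation by
$$\sigma_{\rm d}\|\Lambda(q_0+q)\|\le4\sigma_0\sqrt D+\sigma_{\rm d}\|c\|_\infty\frac{2nP}{\sqrt B}=4\sigma_0\sqrt D+2P\theta\|c\|_\infty\ll\alpha.$$
So $\log d$ standard deviations are still $o(\alpha)$. ∎

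## Appendix B. Proof for ERM and Cutout

Treat ERM as the case $C=0$. A *view* is a pair $(i,\mathcal C)$ with $|\mathcal C|=C$. It *contains* the patches of $X_i$ outside $\mathcal C$. Its *margin* $y_if_W(X_{i,\mathcal C})$ is the sum of $y_xz(x)$ over these patches. The loss is the mean of $\ell(\text{margin})$ over a uniform view, and each view has probability at least $2^{-P}/n$.

Set $(\nu,\mathcal K_L)=(D,\mathcal K_C)$ for ERM, and $(\nu,\mathcal K_L)=(B,\mathcal K_C\cup\mathcal K_R)$ for Cutout. Both methods have the following three properties.

- **(V1)** Every view contains a noise patch of squared norm at least $\nu/2$.
- **(V2)** Every sample has a view that contains its feature and whose noise patches all have squared norm at most $2\nu$.
- **(V3)** $\nu=o(\beta\rho_kn)$ for $k\in\mathcal K_L$, and $\rho_kn\ll\alpha^2\nu$ for $k\notin\mathcal K_L$.

For ERM, (V1) and (V2) follow directly from Lemma A.1(b). For Cutout, (V1) holds because at least two patches survive. For (V2), cut the dominant patch and $C-1$ background patches. Property (V3) follows from A4–A6 and $B<D$.

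### B.1 One Coefficient per Patch

Define the gradient weight of $x\in\mathcal X$ and its running total by
$$g_x^{(t)}=\mathbb E_{\rm view}\big[\mathbf 1\{\text{the view contains }x\}\,|\ell'(\text{margin at time }t)|\big],\qquad G_x^{(t)}=\eta\sum_{\tau<t}g_x^{(\tau)}.$$
We have $0\le g_x^{(t)}\le1$ for every patch, and $g_x^{(t)}\le1/n$ for noise patches. Summing the gradient updates gives
$$w_s^{(t)}=w_s^{(0)}+s\sum_{x\in\mathcal X}y_xc_{s,x}^{(t)}\frac{x}{\|x\|^2},\qquad c_{s,x}^{(t)}=\eta\|x\|^2\sum_{\tau<t}g_x^{(\tau)}\phi'(\langle w_s^{(\tau)},x\rangle).\tag{2}$$
The coefficients are nondecreasing in $t$, and
$$\beta\|x\|^2G_x^{(t)}\le c_{s,x}^{(t)}\le\|x\|^2G_x^{(t)}.\tag{3}$$
We track only $\gamma_x^{(t)}:=c_{y_x,x}^{(t)}$. By (3), the other coefficient satisfies $0\le\beta c_{-y_x,x}^{(t)}\le\gamma_x^{(t)}$.

**Lemma B.1.** For all $t\le T^*$, $x\in\mathcal X$ and $a\in[\alpha,1]$, we have $\gamma_x^{(t)}=O(\log d)$ and
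$$\gamma_x^{(t)}-o(1)\le\frac{y_xz^{(t)}(ax)}{a}\le2\gamma_x^{(t)}+o(1).\tag{4}$$

*Proof.* Let $R=1+\log(2\eta DT^*)=O(\log d)$. We first show that (4) holds at any time when all $\gamma_x\le R+2$. At such a time, all coefficients in (2) are at most $(R+2)/\beta$. Lemmas A.1(c,d) and A.2(a) give
$$\langle w_{y_x},x\rangle=\gamma_x+o(1),\qquad\langle w_{-y_x},x\rangle=-c_{-y_x,x}+o(1),$$
with error bounds that do not depend on the time. Since $\phi$ is 1-Lipschitz,
$$y_xz(ax)=\phi(a\gamma_x)+a\beta c_{-y_x,x}+o(a).$$
Now (4) follows from $a\gamma_x-r\le\phi(a\gamma_x)\le a\gamma_x$ and $r=o(a)$.

It remains to show that all $\gamma_x^{(t)}\le R+2$. We argue by induction, starting from $\gamma_x^{(0)}=0$. Suppose the bound holds at all times before $t$. One step raises $\gamma_x$ by at most $2\eta D\le1$, so a step that starts below $R$ ends below $R+1$.

If a step starts with $\gamma_x\ge R$, then by (4) every view containing $x$ has margin at least $R-1$. Since $|\ell'(b)|\le e^{-b}$, this step adds at most $2\eta De^{1-R}=1/T^*$. All such steps together add at most $1$, so $\gamma_x^{(t)}\le R+2$. ∎

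### B.2 Which Patches Are Learned

Let $c_0=2^{-P}|\ell'(4P+1)|$ and $T_0=\lceil5n/(c_0\beta\eta\nu)\rceil$. By (1), $T_0\le T^*$.

**Lemma B.2.** For every $T\in[T_0,T^*]$, the following hold.

(a) Every view contains a patch $x$ with $\gamma_x^{(T)}>2$.

(b) If $v=v_{s,k}$ with $k\in\mathcal K_L$, then $\gamma_v^{(T)}>2$.

(c) If $v=v_{s,k}$ with $k\notin\mathcal K_L$, then $|z^{(T)}(v)|=o(\alpha)$.

*Proof.* Call a view *active* at time $t$ if all its patches have $\gamma_x^{(t)}\le2$. By monotonicity and (4), such a view has had margin at most $4P+1$ at all times up to $t$. It therefore contributes at least $c_0\eta t/n$ to $G_x^{(t)}$ for each of its patches $x$.

(a) If a view were active at time $T$, then by (3) its patch from (V1) would have $\gamma_x^{(T)}\ge\beta(\nu/2)c_0\eta T_0/n>2$. This is a contradiction.

(b) Let $t=\lfloor n/(\eta\nu)\rfloor$, so that $n/(2\eta\nu)\le t\le T_0$. By (3), each noise patch in a view from (V2) has $\gamma_x^{(t)}\le2\nu\eta t/n\le2$. Suppose that $\gamma_v^{(t)}\le2$. Then every sample with feature $v$ has an active view containing $v$. There are at least $\rho_kn/3$ such samples, so (3) and (V3) give
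$$\gamma_v^{(t)}\ge\beta\cdot\frac{\rho_kn}{3}\cdot\frac{c_0}{2\nu}=\omega(1),$$
a contradiction. Hence $\gamma_v^{(T)}\ge\gamma_v^{(t)}>2$.

(c) Let $\mathcal N$ be the set of noise patches of squared norm at least $\nu/2$ in the samples with feature $v$. Then $|\mathcal N|\le P\rho_kn$. By (V1), every view that contains $v$ also contains a member of $\mathcal N$. Using (3), Lemma B.1, (V3) and (1) in turn,
$$G_v^{(T)}\le\sum_{x\in\mathcal N}G_x^{(T)}\le\sum_{x\in\mathcal N}\frac{2\gamma_x^{(T)}}{\beta\nu}=O\Big(\frac{\rho_kn\log d}{\beta\nu}\Big)\ll\frac{\alpha^2}{\beta}\ll\alpha.$$
Since $k\ne1$, the feature $v$ is orthogonal to every other element of $\mathcal X$. So (2) and (3) give $|\langle w_{\pm1}^{(T)},v\rangle|\le|\langle w_{\pm1}^{(0)},v\rangle|+G_v^{(T)}=o(\alpha)$, and the claim follows. ∎

### B.3 Proof of Theorems 3.1 and 3.2

Take $T_{\rm ERM}$ and $T_{\rm Cutout}$ to be the respective values of $T_0$, and fix $T\in[T_0,T^*]$.

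**Training accuracy.** By Lemma B.2(a), every view contains a patch with $\gamma_x>2$, and hence so does every uncut sample. By (4), all their margins are at least $2-o(1)$.

**Test accuracy.** Consider a fresh sample with feature $v_{y,k}$ and feature noise $\alpha v_{s,1}$. The sign $s$ is uniform and independent of $(y,k)$. By (2) and Lemma B.1, Lemma A.2(b) applies to each filter. Since $\phi$ is 1-Lipschitz, with overwhelming probability
$$f_{W^{(T)}}(X)=z(v_{y,k})+z(\alpha v_{s,1})+o(\alpha).$$
As $1\in\mathcal K_L$, Lemma B.2(b) and Lemma B.1 with $a=\alpha$ give
$$\alpha\le s\,z(\alpha v_{s,1})\le O(\alpha\log d)=o(1).$$

If $k\in\mathcal K_L$, then $y\,z(v_{y,k})\ge2-o(1)$ and the prediction is correct. If $k\notin\mathcal K_L$, then $z(v_{y,k})=o(\alpha)$ and the output has sign $s$. So, outside an event of probability $d^{-\omega(1)}$, we have $yf_{W^{(T)}}(X)>0$ exactly when $k\in\mathcal K_L$ or $s=y$. The latter event has probability $1-\frac12\sum_{k\notin\mathcal K_L}\rho_k$. ∎

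## Appendix C. Proof for CutMix

Write $\mathcal L=\mathcal L_{\rm CutMix}$. In this appendix, $\mathbb E$ averages over independent uniform $i,j\in[n]$ and over $\mathcal S$. Each triple $(i,j,\mathcal S)$ has probability $\Omega(n^{-2})$. For $\zeta\in\mathbb R^{\mathcal X}$, define
$$F_\zeta=F_\zeta(i,j,\mathcal S)=\sum_{p\in\mathcal S}\zeta(x_i^{(p)})+\sum_{p\notin\mathcal S}\zeta(x_j^{(p)}).$$
Let $J$ be the number of patches of $X_{i,j,\mathcal S}$ with label $+1$. Regarding the patch outputs $z$ as a vector in $\mathbb R^{\mathcal X}$, we have $\mathcal L(W)=h(z)$, where
$$h(\zeta)=\mathbb E\,\ell_J(F_\zeta),\qquad\ell_J(b)=\tfrac JP\ell(b)+\big(1-\tfrac JP\big)\ell(-b).$$
The function $\ell_J$ is convex. Its derivative is $\psi(b)-J/P$, where $\psi(b)=1/(1+e^{-b})$.

Given $y_i\ne y_j$, the count $J$ is uniform on $\{0,\dots,P\}$. Otherwise it equals $P$ or $0$, according to the common label. The classes are balanced up to $o(1)$. Hence each value of $J$ has probability $\Omega(1)$, and the law of $U:=J-P/2$ is symmetric up to $o(1)$ in total variation.

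### C.1 Near Stationary Points Have Even Outputs

**Lemma C.1.** Suppose that $\mathcal L(W)\le1$ and $\|\nabla\mathcal L(W)\|\le d^{-3}$. Then there is $\lambda$ with $4/P-o(1)\le\lambda\le O(1)$ such that
$$y_xz(x)=\lambda/2+o(1)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* **Step 1: the gradient in the outputs is small.** By the chain rule,
$$\nabla_{w_1}\mathcal L=\sum_{x\in\mathcal X}\partial_xh(z)\,\phi'(\langle w_1,x\rangle)\,x.$$
Apply Lemma A.2(a) to this vector. Since $\phi'\ge\beta$ and $1\le\|x\|^2\le2D$, we get $\beta|\partial_xh(z)|\le2\sqrt{2D}\,d^{-3}$. By (1), $\|\nabla h(z)\|_1=O(n^2d^{-3})=o(n^{-2})$. That is,
$$\big|\mathbb E[(\psi(F_z)-J/P)F_\zeta]\big|\le o(n^{-2})\,\|\zeta\|_\infty\qquad\text{for all }\zeta\in\mathbb R^{\mathcal X}.\tag{5}$$

**Step 2: the class averages are bounded.** Let $m_s$ be the mean of $z(x_i^{(p)})$ over all pairs $(i,p)$ with $y_i=s$. Given $y_i$, $y_j$ and $|\mathcal S|$, the indices $i,j$ are uniform in their classes and $\mathcal S$ is uniform among sets of its size. The conditional mean of $F_z$ is then $Jm_1+(P-J)m_{-1}$, which depends only on $J$. Therefore
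$$\bar F:=\mathbb E[F_z\mid J]=\mu+\lambda U,\qquad\text{where }\ \mu=\tfrac P2(m_1+m_{-1}),\quad\lambda=m_1-m_{-1}.$$
Jensen's inequality gives $\mathbb E\,\ell_J(\bar F)\le h(z)\le1$. For $J\in\{1,2\}$ we have $\ell_J(b)\ge|b|/P$, so $\bar F=O(1)$ at these two values of $J$. Hence $\mu,\lambda=O(1)$.

**Step 3: the outputs are even within each class.** Put $e(x)=z(x)-m_{y_x}$, so that $F_e=F_z-\bar F$. Let $\Delta=\max_{i,j,\mathcal S}|F_e|$.

We first check that $\|e\|_\infty\le4\Delta$. Given $(i,p)$, use Lemma A.1(a) to choose $j$ with $x_j^{(p)}=v_{1,1}$. Then
$$|e(x_i^{(p)})-e(v_{1,1})|=|F_e(i,j,\{p\})-F_e(i,j,\emptyset)|\le2\Delta.$$
The numbers $e(x_i^{(p)})$ have mean zero, so $|e(v_{1,1})|\le2\Delta$. Every element of $\mathcal X$ is some $x_i^{(p)}$, and the bound follows.

Now take $\zeta=e$ in (5). Since $\mathbb E[F_e\mid J]=0$, we may replace $J/P$ by any other function of $J$. Choosing $\psi(\bar F)$ gives
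$$\mathbb E\big[(\psi(\bar F+F_e)-\psi(\bar F))F_e\big]\le o(n^{-2})\,\Delta.$$
The integrand is nonnegative because $\psi$ is increasing. At a triple where $|F_e|=\Delta$, it is $\Omega(\Delta\min\{\Delta,1\})$, because $\bar F=O(1)$ and $\psi'=\Omega(1)$ on bounded intervals. That triple has probability $\Omega(n^{-2})$. Hence $\Delta=o(1)$ and $\|e\|_\infty=o(1)$.

**Step 4: the class averages have the right signs.** Take $\zeta\equiv1/P$ and $\zeta(x)=y_x/2$ in (5). These choices give $F_\zeta=1$ and $F_\zeta=U$. Since $F_z=\mu+\lambda U+o(1)$, we obtain
$$\mathbb E\big[\psi(\mu+\lambda U)-\tfrac12-\tfrac UP\big]=o(1),\qquad\mathbb E\big[\big(\psi(\mu+\lambda U)-\tfrac12-\tfrac UP\big)U\big]=o(1).$$
The function $\psi(\lambda U)-\frac12-\frac UP$ is bounded and odd in $U$, so its mean is $o(1)$. Subtracting it from the first equation leaves $\mathbb E[\psi(\mu+\lambda U)-\psi(\lambda U)]=o(1)$. This integrand has the sign of $\mu$ and size $\Omega(|\mu|)$, so $\mu=o(1)$.

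The second equation and the bound $|\psi(b)-\frac12|\le|b|/4$ now give
$$\frac{\mathbb EU^2}{P}-o(1)\le\mathbb E\big[(\psi(\lambda U)-\tfrac12)U\big]\le\frac{\max\{\lambda,0\}}4\,\mathbb EU^2.$$
Since $\mathbb EU^2=\Omega(1)$, we conclude that $\lambda\ge4/P-o(1)$. Finally, $z(x)=y_x\lambda/2+\mu/P+e(x)$, which proves the lemma. ∎

### C.2 Proof of Theorem 3.3

**Near stationarity.** On each mixed input, $W\mapsto f_W$ is $O(\sqrt D)$-Lipschitz and has an $O(D/r)$-Lipschitz gradient. Also $|\ell_J'|,|\ell_J''|\le1$. Hence $\nabla\mathcal L$ is $M$-Lipschitz with $M=O(D/r)$, and $\eta M=o(1)$ by A8. The descent lemma, valid whenever $\eta M\le1$, gives
$$\mathcal L(W^{(t+1)})\le\mathcal L(W^{(t)})-\tfrac\eta2\|\nabla\mathcal L(W^{(t)})\|^2.$$
By Lemma A.1(c), $\mathcal L(W^{(0)})=\log2+o(1)\le1$. The loss therefore stays in $[0,1]$. Summing over $t<T^*$ shows that some iterate has gradient norm at most $\varepsilon:=\sqrt{2/(\eta T^*)}\le d^{-3}$. Let $T$ be the first such time. Then Lemma C.1 applies to $W^{(T)}$.

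The outputs at initialization are $o(1)$, so that lemma forces $T\ge1$. By smoothness and the minimality of $T$, the gradient norm at time $T$ is at least $(1-\eta M)\varepsilon$. It is thus $\Theta(\varepsilon)$.

**Training accuracy.** By Lemma C.1, each of the $P$ patches of $X_i$ contributes at least $2/P-o(1)$ to $y_if_{W^{(T)}}(X_i)$.

**Test accuracy.** Put $\delta^{(t)}=w_1^{(t)}-w_{-1}^{(t)}$. Since $\beta\le\phi'\le1$, at time $T$ we have
$$\beta|\langle\delta^{(T)},x\rangle|\le|z(x)|\le|\langle\delta^{(T)},x\rangle|\qquad\text{for all }x\in\mathbb R^d.$$
By Lemma C.1, $|\langle\delta^{(T)},x\rangle|=O(1/\beta)$ on $\mathcal X$. The vector $\delta^{(T)}-\delta^{(0)}$ lies in the span of $\mathcal X$, as every gradient update does. By Lemmas A.1(c) and A.2(a), its coefficients are $O(1/\beta)$.

Lemma A.2(b) therefore applies with $q_0=\delta^{(0)}$. With overwhelming probability, every noise patch $x$ of a fresh sample satisfies
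$$|z(x)|\le\alpha\max_s|\langle\delta^{(T)},v_{s,1}\rangle|+o(\alpha)=O(\alpha/\beta)=o(1).$$
The feature patch of that sample belongs to $\mathcal X$ and has label $y$. Hence $yf_{W^{(T)}}(X)\ge2/P-o(1)>0$. ∎
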